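# Storage capacity of a perceptron with variable selection on deterministic incoherent data in the sparse limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's capacity of two patterns per variable is a useful test against chance because it holds for every set of inputs in general position. Only the labels need to be random. In contrast, calculations of the capacity under variable selection assume random inputs. We remove this assumption when the number $N$ of candidate variables is much larger than the number $P$ of patterns.

Let $L=\ln(N/P)\to\infty$. We consider any fixed data matrix that is *incoherent*: its patterns are nearly orthonormal, each variable is nearly uncorrelated with all but a few others, and no variable is concentrated on a few patterns. The tolerance is $L^{-C}$ for an absolute constant $C$. For every such matrix, we prove that the smallest number of variables that separates random labels is $(1+o(1))P/\log_2(N/P)$, and we obtain the corresponding law at every level of training error. No data matrix needs asymptotically fewer variables. We also prove that *every* labeling of an incoherent matrix is separated by at most $(1+o(1))P\ln L/L$ variables, and that this bound is optimal over the class up to a factor of two.

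## 1 Introduction

Suppose that a few of many measured variables classify a data set without error. Whether this is a discovery depends on how many variables would have sufficed had the labels been meaningless. The natural null hypothesis keeps the measurements as they are and replaces only the labels by coin flips.

Cover (1965) solved this problem for variables that are fixed in advance. With $M$ variables, random labels are separable up to $P\approx 2M$ patterns, for all inputs in general position. Gardner (1988) recovered this value by statistical mechanics for random inputs, and Bouten et al. (1990) applied her approach to optimally diluted couplings. Recently, Xu, Ohzeki and Kabashima (2025) used the replica method to count the separating subsets of $M=\rho N$ out of $N$ variables. They obtained an approximate capacity $\alpha_{\rm VS}(\rho)>2\rho$ and proposed it as a criterion for telling structure from chance.

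Their calculation assumes independent random inputs, so it does not have the generality of Cover's theorem. Some condition on the inputs is unavoidable, since selecting among copies of one variable gains nothing. The question is whether conditions that can be checked on a given matrix determine the capacity.

Related work leaves this question open. Bounds on the VC dimension of sparse halfspaces give the order $M\log(N/M)$ for specially chosen inputs (Abramovich and Grinshtein, 2019). Sparse regression codes reach Shannon's limits with Gaussian dictionaries (Joseph and Barron, 2014; Venkataramanan et al., 2014). Deterministic incoherent matrices behave like Gaussian ones in experiments on sparse recovery (Monajemi et al., 2013), and Dudeja et al. (2022) proved such universality for convex regression with randomly signed columns. Subset selection, however, is not convex. For monomials on the Boolean cube, Anthony (2026) located the threshold degree at Cover's value, and Oztop (2006) showed that three quarters of the monomials suffice for every labeling.

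We answer the question to leading order as $L=\ln(N/P)\to\infty$. For every matrix that is $L^{-C}$-incoherent in the sense of Section 2, we prove that the minimal number of selected variables is

$$
(1+o(1))\frac{P}{\log_2(N/P)}\quad\text{for random labels},\qquad\text{at most}\quad(1+o(1))\frac{P\ln L}{L}\quad\text{for all labels}.
$$

Thus random labels are stored at $(1+o(1))\log_2(N/M)$ patterns per selected variable on every incoherent matrix. The factor $\ln L$ in the second bound is necessary, because some incoherent data sets need half of that number of variables. We assume neither randomness of the inputs nor a restricted isometry property.

The proof uses three known ideas. These are the approximation of output distributions (Han and Verdú, 1993), the unequal amplitudes of sparse regression codes, and stochastic localization by linear tilts (Eldan, 2013; Chen and Eldan, 2022). The new step is to drive the localization by the columns of the given matrix and to control it from second moments and pairwise correlations alone.

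Section 2 defines the problem, and Section 3 reduces it to a statement about random sparse weights. Section 4 proves that statement. Section 5 derives the results for random and arbitrary labels, Section 6 constructs the difficult data set, and Section 7 discusses what remains open.

## 2 Problem setting

Let $X$ be a fixed real $P\times N$ matrix whose rows are patterns and whose columns are variables. For labels $y\in\{+1,-1\}^P$ and an error level $r\in[0,1/2)$, our goal is to evaluate

$$
M_r(X,y)=\min\big\{\|w\|_0:\ \#\{\mu: y_\mu(Xw)_\mu\le 0\}\le rP\big\}.
$$

Here $\|w\|_0$ counts nonzero components, and $\min\emptyset=\infty$. We write $|\cdot|$ for the Euclidean norm and set

$$
L=\ln\frac NP,\qquad Z=\frac{X}{\sqrt P},\qquad \Gamma=\frac1N XX^\top=\frac PN ZZ^\top .
$$

The columns of $Z$ are $z_1,\dots,z_N$.

**Definition.** The matrix $X$ is *$\epsilon$-incoherent* if the following conditions hold.

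- **(A)** $\|\Gamma-I\|_{\rm op}\le\epsilon$.
- **(B)** For each $i$, at most $e^{\sqrt L}$ indices $j$ satisfy $|\langle z_i,z_j\rangle|>\epsilon$.
- **(C)** For each $i$, $|z_i|^2\le2$ and $\|z_i\|_\infty\le\epsilon$.

Throughout, $\epsilon=L^{-C}$, where $C$ is a sufficiently large absolute constant, and *incoherent* refers to this value. Taking the trace in (A) and using (C) gives $P\ge 1/(2\epsilon^2)$.

Uniform patterns on $\{+1,-1\}^N$ are incoherent with high probability when $N/P$ is a large constant and $N\to\infty$. For a deterministic example, take $P\ge\epsilon^{-2}$ distinct points of $\{+1,-1\}^n$ on which every nonconstant multilinear monomial has mean at most $\epsilon$ in modulus. This is a small-bias set (Naor and Naor, 1993). The matrix of all $N=2^n$ monomials on these points is incoherent.

Neither (A) nor (B) can be omitted. If every pattern occurs twice, random labels are inseparable with high probability. If $X$ consists of $N/P$ copies of a Hadamard matrix, then (A) and (C) hold, but counting sign patterns shows that random labels need at least $P/10$ variables.

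The problem also describes an associative memory of $N+1$ binary neurons with asymmetric couplings. For one neuron, let $y$ list its states in the $P$ patterns and let $X$ list the states of the others. Then $M_0(X,y)$ is the number of synapses that this neuron needs to keep all patterns stable.

## 3 Analytical formulation

We reverse the problem. We draw sparse weights at random, let them generate labels, and show that these labels are almost uniformly distributed.

Put $\Lambda=L^{100}$. A *regular channel* is a family of probability distributions $W(\cdot\mid u)$, $u\in\mathbb R$, on a finite set $\mathcal Y$ such that

$$
W(a\mid u)\ge\Lambda^{-1},\qquad |\partial_u^kW(a\mid u)|\le\Lambda\quad(k=1,\dots,4).\tag{1}
$$

In particular $|\mathcal Y|\le\Lambda$. Let $g$ be a standard Gaussian variable. Write $H$ for entropy and $D$ for relative entropy, both in nats, and define

$$
\nu=\mathbb E\,W(\cdot\mid g),\qquad R=H(\nu)-\inf_uH\big(W(\cdot\mid u)\big).
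$$

**Proposition 1.** *Let $\delta\in(0,1/2)$, let $L\ge L_0(\delta)$, let $X$ be incoherent, and let $W$ be a regular channel. Let $\theta\in\mathbb R^N$ satisfy $\|\theta\|_\infty\le\Lambda$ and $|\theta|^2\le N$, and put $b=\frac PNZ\theta$.*

*There are random vectors $w\in\mathbb R^N$ and $u\in\mathbb R^P$, and random distributions $f_1,\dots,f_P$ on $\mathcal Y$, with the following properties.*

1. $\displaystyle \mathbb E\|w\|_0\le\frac{(R+\delta)P}{(1-\delta)L}+\frac PN|\theta|^2$.
2. *$u=Zw-tb$ for a random number $t$ with $|(1-t)b|\le1$.*
3. $P^{-1}\sum_\mu\mathbb E\|f_\mu-W(\cdot\mid u_\mu)\|_1\le\Lambda^{-1}$.
4. *$\Pr(|u_\mu|\ge x)\le2e^{-x^2/(4+x)}$ for $x>0$, and $P^{-1}\sum_\mu\Pr(|u_\mu|\le\kappa)\le3\kappa$ for $\kappa\ge\Lambda^{-1}$.*
5. *If $y$ is drawn from $f_1\otimes\dots\otimes f_P$, conditionally on all of these objects, then its unconditional law $q$ satisfies $D(q\,\|\,\nu^{\otimes P})\le P/\Lambda$.*

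The drift $b$ is needed only for arbitrary labels. Since the proposition is approximate, we also need to remove small errors at a small cost. The next lemma is proved in Appendix B.

**Lemma 2.** *Suppose that (A) holds with $\epsilon\le1/2$. For every $e\in\mathbb R^P$ and $\kappa>0$, there is $v\in\mathbb R^N$ with $\|Zv-e\|_\infty\le\kappa$ and $\|v\|_0\le108\sqrt P\,|e|/\kappa$.*

## 4 Entropy computation

This section proves Proposition 1. The symbol $\tilde O(x)$ denotes a quantity of modulus at most $\Lambda^cx$, where $c$ is an absolute constant that does not depend on $C$. We take $C$ so large that every term $\tilde O(\sqrt\epsilon)$ below is at most $\Lambda^{-3}$. Note that $P^{-1/2}=\tilde O(\epsilon)$, and that $|b|^2\le2P$ by (A). For a distribution $f$ and a function $\psi$, we write $f(\psi)$ for the mean of $\psi$ under $f$.

### 4.1 Sequential selection of variables

Define $F(a\mid u,t)=\mathbb E\,W(a\mid u+\sqrt{1-t}\,g)$ for $0\le t\le1$. This function obeys the bounds (1), and $F(\cdot\mid0,0)=\nu$.

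We start from $w=0$, $u=0$, $t=0$ and $f_\mu=\nu$. Pattern $\mu$ becomes permanently *frozen* as soon as

$$
\|f_\mu-F(\cdot\mid u_\mu,t)\|_\infty>\Lambda^{-3}.
$$

Put $s_\mu=0$ for frozen patterns, and $s_\mu(a)=\partial_uF(a\mid u_\mu,t)/f_\mu(a)$ for the others. In both cases $f_\mu(s_\mu)=0$ and $\|s_\mu\|_\infty\le2\Lambda^2$. From the current state, compute

$$
J_i=\sum_\mu z_{\mu i}^2\,f_\mu(s_\mu^2),\qquad
\frac1{A_i^{2}}=\frac{J_i+\delta}{2(1-\delta)L}+\theta_i^2,\qquad
\frac1\Delta=\frac PN\sum_i\frac1{A_i^2}.\tag{2}
$$

If $t+\Delta>1$, we stop. Otherwise we draw an index $j$ with probability $p_j=\Delta P/(NA_j^2)$. We then draw a sign $\sigma$ with conditional mean $A_j\theta_j$, which lies in $[-1,1]$ by (2). With $V=\sigma A_jz_j-\Delta b$, we update

$$
w_j\leftarrow w_j+\sigma A_j,\qquad u\leftarrow u+V,\qquad t\leftarrow t+\Delta,\qquad f_\mu\leftarrow(1+V_\mu s_\mu)f_\mu .\tag{3}
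$$

We have $A_i^2\le2L/\delta\le\Lambda$ and $A_i^{-2}=\tilde O(1)$. Hence $\Delta\le\Lambda/P$ and $p_i=\tilde O(1/N)$, and the number of steps is at most $\tilde O(P)$. Conditionally on the past,

$$
\mathbb EV=0,\qquad \mathbb E\,VV^\top=\Delta\Gamma-\Delta^2bb^\top,\qquad |V|\le\Lambda,\qquad\|V\|_\infty\le3\Lambda\epsilon.\tag{4}
$$

In particular, each $f_\mu$ remains a positive probability distribution. Since $|\Delta b|=\tilde O(\epsilon)$, we also have

$$
\iota:=\frac12\sum_\mu V_\mu^2f_\mu(s_\mu^2)=\frac12A_j^2J_j+\tilde O(\epsilon)\le(1-\delta)L+\tilde O(\epsilon).\tag{5}
$$

This explains the choices in (2). The amplitudes let each step convey at most about $(1-\delta)L$ nats on the labels, while the probabilities keep the increments nearly isotropic.

### 4.2 Single patterns and the number of variables

At the end of the process $1-t\le\Lambda/P$, which gives item 2. By (4), each $u_\mu$ is a martingale with increments at most $1$ and total conditional variance at most $2$. Freedman's inequality (Freedman, 1975) therefore gives the tail bound in item 4.

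Let $\phi$ be a function whose first four derivatives are $\tilde O(1)$, and put $\Phi(x,t)=\mathbb E\phi(x+\sqrt{1-t}\,g)$. With superscripts denoting steps, Appendix A shows that

$$
\frac1P\sum_\mu\mathbb E\max_n\Big|\Phi(u_\mu^n,t^n)-\Phi(0,0)-\sum_{m\le n}V_\mu^m\,\partial_x\Phi(u_\mu^{m-1},t^{m-1})\Big|=\tilde O(\epsilon).\tag{6}
$$

The sum over $m$ has mean zero, and at the final time $\Phi(\cdot,t)=\phi+\tilde O(1/P)$. Choosing $\phi$ between the indicators of $[-\kappa,\kappa]$ and $[-2\kappa,2\kappa]$ proves the second part of item 4.

Next choose $\phi=W(a\mid\cdot)$. Until pattern $\mu$ freezes, the expression inside the modulus in (6) equals $F(a\mid u_\mu,t)-f_\mu(a)$. By Markov's inequality, the expected fraction of frozen patterns is $\tilde O(\epsilon)$. Every other pattern ends with $\|f_\mu-W(\cdot\mid u_\mu)\|_\infty\le2\Lambda^{-3}$. This proves item 3. It also shows that the final distributions satisfy

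$$
\sum_\mu\mathbb E\big[H(\nu)-H(f_\mu)\big]\le P\,(R+\Lambda^{-1}).\tag{7}
$$

In one step, $H(f_\mu)$ decreases by

$$
V_\mu f_\mu(s_\mu\ln f_\mu)+\tfrac12V_\mu^2f_\mu(s_\mu^2)+\tilde O(|V_\mu|^3).
$$

The first term has conditional mean zero, and $\sum_\mu|V_\mu|^3=\tilde O(\epsilon)$. By (7), the expected sum of $\iota$ over all steps is thus at most $P(R+2\Lambda^{-1})$.

By (2) and (5), each step satisfies

$$
1=\frac{\iota+\delta A_j^2/2+\tilde O(\epsilon)}{(1-\delta)L}+A_j^2\theta_j^2 .
$$

The conditional means of $A_j^2$ and $A_j^2\theta_j^2$ are $\Delta P$ and $\Delta P|\theta|^2/N$. Sum this identity over the steps and use $\sum\Delta\le1$. The result bounds the expected number of steps and proves item 1.

### 4.3 Averages of product functions

Let $\mathcal F_n$ be the history of the first $n$ steps, and put $\pi_n=\bigotimes_\mu f_\mu^n$. After stopping we append idle steps with $V=0$ and $\Delta=0$, so that all histories have the same length $\tilde O(P)$. The labels $y$ are drawn from the last $\pi_n$.

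Given $\mathcal F_n$, the labels are not independent. The next lemma shows that, outside a rare event, the average of a product function is nevertheless hardly larger than under independence.

**Lemma 3.** *Let $G(y)=\prod_\mu(1+\psi_\mu(y_\mu))$, where the $\psi_\mu$ are $\mathcal F_n$-measurable and*

$$
\sum_\mu\|\psi_\mu\|_\infty^2\le\Lambda^8,\qquad\max_\mu\|\psi_\mu\|_\infty\le\Lambda^4\epsilon .
$$

*There is an event $\mathcal B$, determined by the complete history, such that*

$$
\Pr(\mathcal B\mid\mathcal F_n)=\tilde O\big(e^{\sqrt L-L}/\epsilon\big),\qquad
\mathbb E\big[G(y)\mathbf 1_{\mathcal B^c}\mid\mathcal F_n\big]\le\big(1+\tilde O(\sqrt\epsilon)\big)\,\pi_n(G).
$$

*Proof.* For $m\ge n$, the update (3) gives exactly

$$
\frac{\pi_{m+1}(G)}{\pi_m(G)}=\prod_\mu(1+c_\mu V_\mu),\qquad c_\mu=\frac{f_\mu(\psi_\mu s_\mu)}{1+f_\mu(\psi_\mu)} .
$$

The vector $c$ is known before the step. It satisfies $|c|=\tilde O(1)$ and $\|c\|_\infty=\tilde O(\epsilon)$.

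Call an index $i$ *bad* at this step if $|\langle c,z_i\rangle|>2\sqrt\epsilon\,|c|$. Suppose that there are $k$ bad indices, and add their columns with the signs of $\langle c,z_i\rangle$. Conditions (B) and (C) give

$$
4\epsilon k^2\le\Big|\sum_{i\text{ bad}}\pm z_i\Big|^2\le2e^{\sqrt L}k+\epsilon k^2 ,
$$

so $k\le e^{\sqrt L}/\epsilon$. Let $\mathcal B$ be the event that a bad index is drawn at some step after $n$. There are $\tilde O(P)$ steps, each $p_i$ is $\tilde O(1/N)$, and $P/N=e^{-L}$. This proves the first estimate.

For the second estimate, put $S_1=\sum_\mu c_\mu V_\mu$ and $S_2=\sum_\mu c_\mu^2V_\mu^2$. We always have $S_2=\tilde O(\epsilon^2)$. If the drawn index is not bad, then also $S_1=\tilde O(\sqrt\epsilon)$. Expanding the logarithm of the product and then the exponential gives

$$
\mathbf 1_{\{j\text{ not bad}\}}\prod_\mu(1+c_\mu V_\mu)\le1+S_1+\tfrac12(S_1^2-S_2)+\eta\,(S_1^2+S_2)\tag{8}
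$$

for a positive deterministic $\eta=\tilde O(\sqrt\epsilon)$. This inequality also holds when $j$ is bad, because $1+S_1+S_1^2/2\ge1/2$ makes its right side positive.

By (4), conditionally on $\mathcal F_m$, we have $\mathbb ES_1=0$ and $\mathbb E(S_1^2+S_2)=\tilde O(\Delta)$. Condition (A) gives the cancellation

$$
\mathbb E(S_1^2-S_2)\le\Delta\,c^\top(\Gamma-\operatorname{diag}\Gamma)\,c+\Delta^2\|c\|_\infty^2|b|^2=\tilde O(\epsilon\Delta).
$$

The conditional mean of (8) is therefore at most $1+\eta'\Delta$ for a deterministic $\eta'=\tilde O(\sqrt\epsilon)$. Hence $e^{-\eta't^m}\pi_m(G)$, set to zero from the first bad draw onward, is a supermartingale. Since $t^m\le1$, the second estimate follows. ∎

### 4.4 Relative entropy of the labels

Write $\omega_n=(j,\sigma)$ for the $n$-th draw and $p(\omega)$ for the probability of a complete history. Put $T=(1-\delta/2)L$ and define

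$$
\ell_n(\omega_n,y)=\frac{\pi_n(y)}{\pi_{n-1}(y)}=\prod_\mu\big(1+V_\mu s_\mu(y_\mu)\big),\qquad \bar\ell_n=\min(\ell_n,e^T),
$$

$$
K_n(y)=\sum_{\omega'}p(\omega'\mid\mathcal F_{n-1})\,\bar\ell_n(\omega',y).
$$

For each $y$, the formula $Q(\omega\mid y)=p(\omega)\prod_n(\bar\ell_n/K_n)$ defines a probability distribution on histories. The true conditional law of the history is $p(\omega)\,\nu^{\otimes P}(y)\prod_n\ell_n/q(y)$. Its relative entropy with respect to $Q$ is nonnegative. As in the variational bound of Barber and Agakov (2003), this gives

$$
D(q\,\|\,\nu^{\otimes P})\le\sum_n\mathbb E\ln K_n+\sum_n\mathbb E(\ln\ell_n-T)_+ .\tag{9}
$$

**The first sum.** Fix a possible draw $\omega'$ and apply Lemma 3 at time $n-1$ to $G=\ell_n(\omega',\cdot)$. Its hypotheses follow from (4), and $\pi_{n-1}(G)=1$. Using $\bar\ell_n\le e^T$ on $\mathcal B$, we obtain

$$
\mathbb E\big[\bar\ell_n(\omega',y)\mid\mathcal F_{n-1}\big]\le1+\tilde O(\sqrt\epsilon)+\tilde O\big(e^{\sqrt L-\delta L/2}/\epsilon\big).
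$$

Because $\epsilon$ is a power of $L$, the last term is below $\epsilon$ for $L\ge L_0(\delta)$. Averaging over $\omega'$ and applying Jensen's inequality gives $\mathbb E\ln K_n\le\tilde O(\sqrt\epsilon)$.

**The second sum.** Let $\lambda=\delta/4$, and apply Lemma 3 at time $n$ to $G=\ell_n(\omega_n,\cdot)^\lambda$. Taylor expansion and (5) give

$$
\pi_n(G)=\prod_\mu f^{n-1}_\mu\big((1+V_\mu s_\mu)^{1+\lambda}\big)\le e^{\lambda(1+\lambda)\iota+\tilde O(\epsilon)}\le2e^{\lambda(1+\lambda)(1-\delta)L}.
$$

Markov's inequality then yields

$$
\Pr(\ln\ell_n>T)\le4e^{-\delta^2L/16}+\tilde O\big(e^{\sqrt L-L}/\epsilon\big)\le\epsilon .
$$

To pass from this probability to an expectation, note that $\ln\ell_n\le S(y):=\sum_\mu V_\mu s_\mu(y_\mu)$, with $V$ and $s_\mu$ taken from step $n$. The sequence $\pi_m(S)$, $m\ge n$, is a martingale that starts at $2\iota$. By (4), its increments have conditional variance $\tilde O(\Delta)$. The variance of $S$ under the final product measure is $\tilde O(1)$. Hence $\mathbb ES^2=\tilde O(1)$, and the Cauchy–Schwarz inequality gives $\mathbb E(\ln\ell_n-T)_+=\tilde O(\sqrt\epsilon)$.

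There are $\tilde O(P)$ terms in (9), so its right side is at most $\tilde O(\sqrt\epsilon\,P)\le P/\Lambda$. This proves item 5 and completes the proof of Proposition 1. ∎

## 5 Results

### 5.1 Random labels

Let $h(r)=-r\ln r-(1-r)\ln(1-r)$.

**Theorem 4.** *Let $r\in[0,1/2)$, $\delta>0$ and $L\ge L_0(r,\delta)$. For every incoherent $X$, uniformly random labels satisfy*

$$
\big(\ln2-h(r)-\delta\big)\frac PL\le M_r(X,y)\le\big(\ln2-h(r)+\delta\big)\frac PL
$$

*with probability at least $1-\exp(-P/L^{100})$. The lower bound holds with this probability for every matrix of the same size.*

The probability tends to one because $P\ge L^{2C}/2$.

*Proof of the lower bound.* This is the usual counting argument. We may assume $\delta<\ln2-h(r)$. Put $M=\lfloor(\ln2-h(r)-\delta)P/L\rfloor$. By Sauer's lemma, the weights on a fixed set of $M$ variables produce at most $(eP/M)^M$ sets $\{\mu:(Xw)_\mu>0\}$. The number of labelings with $M_r\le M$ is therefore at most

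$$
\Big(\frac{eN}M\Big)^M\Big(\frac{eP}M\Big)^Me^{Ph(r)}=e^{M(L+O(\ln L))+Ph(r)}\le2^Pe^{-\delta P/2}.
$$

*Proof of the upper bound.* It suffices to prove the bound for small $\delta$, with $O(\delta)$ in place of $\delta$. If $r=0$, put $r'=\Lambda^{-1}$. Otherwise fix $r'\in(0,r)$ with $h(r')\ge h(r)-\delta$.

Put $\kappa=L^{-6}$. Choose a smooth nondecreasing function $W(+\mid u)=W(-\mid -u)$ that equals $r'$ for $u\le-\kappa$ and $1-r'$ for $u\ge\kappa$, with first four derivatives $O(\kappa^{-4})$. This channel is regular, $\nu$ is uniform, and $R=\ln2-h(r')$.

Apply Proposition 1 with $\theta=0$, so that $u=Zw$. By Markov's inequality, the event

$$
\|w\|_0\le(1+\delta)\frac{(R+\delta)P}{(1-\delta)L}\tag{10}
$$

has probability at least $\delta/2$. By item 4, with probability $1-O(1/L)$,

$$
\sum_\mu u_\mu^4\le LP,\qquad\#\{\mu:|u_\mu|\le\kappa\}\le L^{-5}P .\tag{11}
$$

By item 3, again with probability $1-O(1/L)$,

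$$
\#\{\mu:y_\mu u_\mu<-\kappa\}\le
\begin{cases}L^{-99}P,&r=0,\\ (r'+1/L)P,&r>0.\end{cases}\tag{12}
$$

The first case uses Markov's inequality. The second also uses Chebyshev's inequality and the conditional independence of the labels.

Let $\mathcal A$ be the set of $y$ for which some $w$ satisfies (10)–(12). Then $q(\mathcal A)\ge\delta/3$. The data-processing inequality gives

$$
q(\mathcal A)\ln\frac{2^P}{|\mathcal A|}\le D(q\,\|\,\nu^{\otimes P})+\ln2 ,
$$

so $|\mathcal A|\ge2^P\exp(-L^{-99}P)$ by item 5. Apply the bounded-differences inequality to the Hamming distance from $\mathcal A$. It shows that all but a fraction $\exp(-L^{-99}P)$ of the labelings lie within distance $\sqrt{2L^{-99}}\,P$ of $\mathcal A$.

Let $y'$ be such a labeling, and let $w$ be the weight vector of a nearest point of $\mathcal A$. If $r>0$, then $w$ makes at most $(r'+2/L)P\le rP$ errors on $y'$, as required.

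If $r=0$, put $e_\mu=y'_\mu(\kappa-y'_\mu u_\mu)_+$. This quantity can be nonzero on two sets of patterns. On those with $|u_\mu|\le\kappa$, we have $|e_\mu|\le2\kappa$. On those with $y'_\mu u_\mu<-\kappa$, which number at most $L^{-49}P$, we have $|e_\mu|\le2|u_\mu|$. By (11) and the Cauchy–Schwarz inequality,

$$
|e|^2\le4\kappa^2L^{-5}P+4L^{-24}P\le5\kappa^2L^{-5}P .
$$

Lemma 2 with tolerance $\kappa/2$ gives a vector $v$ with $\|v\|_0=O(PL^{-5/2})$ such that $y'_\mu(Z(w+v))_\mu\ge\kappa/2$ for every $\mu$. ∎

In terms of $\alpha=P/N$ and $\rho=M/N$, the threshold for perfect classification is $\alpha\sim\rho\log_2(1/\rho)$ as $\rho\to0$. Independent binary inputs and all other incoherent matrices share this threshold.

### 5.2 Arbitrary labels

**Theorem 5.** *Let $\delta>0$ and $L\ge L_0(\delta)$. For every incoherent $X$ and every $y^*\in\{+1,-1\}^P$,*

$$
M_0(X,y^*)\le(1+\delta)\frac{P\ln L}{L}.
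$$

*Proof.* We construct two sparse weight vectors whose outputs are nearly equal except for a drift along $y^*$, and then subtract them. Again it suffices to obtain the factor $1+O(\delta)$ for small $\delta$.

Write $y^*=\frac PNZc$ with $c=Z^\top\Gamma^{-1}y^*$. Then $|c|^2=\frac NPy^{*\top}\Gamma^{-1}y^*\le2N$. Let $c'$ keep the components of $c$ of modulus at most $L^3$, and put $c''=c-c'$.

The large components satisfy $\frac PN\|c''\|_1\le2P/L^3$. Following Maurey (Pisier, 1981), sample $\lceil P/L\rceil$ columns independently with probabilities proportional to $|c_i''|$, and form the unbiased estimate of $\frac PNZc''$. Its variance shows that some $w''$ satisfies

$$
\|w''\|_0\le\lceil P/L\rceil,\qquad\Big|Zw''-\frac PNZc''\Big|^2\le\frac{8P}{L^5}.\tag{13}
$$

For the small components, put $\beta=L^{-1/2}$, $\kappa=\beta/8$ and $U=(\ln L)^2$. Let $\mathcal Y=\kappa\mathbb Z\cap[-U-1,U+1]$. Choose a smooth partition of unity $(\chi_a)_{a\in\mathcal Y}$ on $\mathbb R$, with first four derivatives $O(\kappa^{-4})$, such that $\chi_a(u)=0$ whenever $|u|\le U$ and $|u-a|>\kappa$. The channel

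$$
W(a\mid u)=(1-L^{-90})\chi_a(u)+L^{-90}/|\mathcal Y|
$$

is regular, and $R\le\ln|\mathcal Y|=(\frac12+o(1))\ln L$.

Apply Proposition 1 twice. The choice $\theta=\beta c'$, for which $|\theta|^2\le2N/L$, gives $(w,u,y)$. The choice $\theta=0$ gives $(w',u',y')$. By item 1,

$$
\mathbb E\big(\|w\|_0+\|w'\|_0\big)\le(1+O(\delta))\frac{P\ln L}L .
$$

Marton's inequality (Marton, 1986) states that any law $q$ can be coupled to $\nu^{\otimes P}$ with expected Hamming distance at most $\sqrt{P\,D(q\|\nu^{\otimes P})/2}$. By item 5, we can therefore couple the two constructions so that $y$ and $y'$ differ in an expected fraction $O(L^{-50})$ of their components.

Call $\mu$ *exceptional* if $y_\mu\ne y'_\mu$, $|u_\mu-y_\mu|>\kappa$ or $|u'_\mu-y'_\mu|>\kappa$. By items 3 and 4, the expected fraction of exceptional patterns is $O(L^{-50})$. Item 4 also bounds the fourth moments of $u_\mu$ and $u'_\mu$, so

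$$
\mathbb E\sum_{\mu\text{ exceptional}}(u_\mu-u'_\mu)^2=O(L^{-25}P).
$$

By Markov's inequality, there is an outcome in which this sum is at most $L^{-24}P$ and $\|w\|_0+\|w'\|_0\le(1+O(\delta))P\ln L/L$. On all other patterns, $|u_\mu-u'_\mu|\le2\kappa=\beta/4$. Item 2 and (13) now give

$$
Z\Big(\frac{w-w'}\beta+w''\Big)=y^*+d-e,\qquad\|d\|_\infty\le\frac14,\qquad|e|^2=O(P/L^5).
$$

Lemma 2 approximates $e$ within $1/4$ in every component, using $O(PL^{-5/2})$ further variables. The resulting output is within $1/2$ of $y^*$ in every component, so it has the correct signs. ∎

For the associative memory of Section 2, suppose that the matrix seen by each neuron is incoherent. Theorem 5 shows that all $P$ patterns can be stored with $(1+o(1))P\ln L/L$ synapses per neuron. The number of patterns per synapse thus diverges, with no randomness in the patterns.

## 6 A data set that needs more variables

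The bound of Theorem 5 exceeds the value for random labels by a factor of order $\ln L$. This factor cannot be removed. It is forced by labels that have no unusually large correlation with any variable.

**Theorem 6.** *Let $\delta\in(0,1/2)$, $L\ge L_0(\delta)$ and $P\ge L^{3C}$. There are an incoherent $X\in\{+1,-1\}^{P\times N}$ and labels $y^*$ such that*

$$
M_0(X,y^*)\ge\Big(\frac12-\delta\Big)\frac{P\ln L}L .
$$

*Proof.* In this proof, $c$ and $K$ denote positive absolute constants that may change from line to line. Take $y^*=(1,\dots,1)$, and put $S(x)=P^{-1/2}\sum_\mu x_\mu$ for $x\in\{+1,-1\}^P$.

*The matrix.* Mix the uniform distributions on $\{|S|\le1\}$ and $\{1\le|S|\le2\}$ so that $\mathbb ES^2=1$. Draw the columns of $X$ independently from this mixture. By the central limit theorem, its density with respect to uniform signs is at most $K$, so it is subgaussian. It is symmetric, and exchangeability together with $\mathbb ES^2=1$ shows that its covariance is $I$.

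With high probability, $\|\Gamma-I\|_{\rm op}\le K\sqrt{P/N}\le\epsilon$ (Vershynin, 2018, Theorem 4.6.1). Since $\epsilon^2P\ge P^{1/3}\gg\ln N$, Hoeffding's inequality gives (B). Condition (C) is immediate.

*A consequence of separation.* Put $M=\lfloor(\frac12-\delta)P\ln L/L\rfloor$ and $\lambda=2\sqrt{M/P}$. If a unit vector $w$ with $\|w\|_0\le M$ separates $y^*$, then

$$
\|Xw\|_1=\langle y^*,Xw\rangle\le2\sqrt P\,\|w\|_1\le\lambda P .\tag{14}
$$

We show that with high probability no such vector satisfies (14). We treat concentrated and spread vectors separately, as in Rudelson and Vershynin (2008). An event that involves $k$ fixed columns has probability at most $K^k$ times its probability under uniform signs.

*Concentrated vectors.* Let $m=\lfloor c_0P/L\rfloor$ for a small absolute constant $c_0$. The subgaussian bound on operator norms and a union bound over supports show that, with high probability,

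$$
|Xv|\le K\sqrt P\,|v|\quad(\|v\|_0\le m),\qquad|Xv|\le K\sqrt{P\ln L}\,|v|\quad(\|v\|_0\le M).\tag{15}
$$

For a fixed $v$ and uniform signs, the Paley–Zygmund and Chernoff inequalities give $\|Xv\|_1\ge cP|v|$ except with probability $e^{-cP}$. Nets of constant mesh on all supports of size $m$ have $e^{O(c_0)P}$ points in total. For small $c_0$, the first bound in (15) therefore extends $\|Xv\|_1\ge cP|v|$ to all $v$ with $\|v\|_0\le m$.

Apply this to the $m$ largest components of $w$, and apply the second bound in (15) to the rest. Since $\lambda\to0$, a vector satisfying (14) must have norm at least $c/\sqrt{\ln L}$ outside its $m$ largest components. Call such unit vectors *spread*.

*Spread vectors.* On each support of size $M$, the spread vectors have a $1/L$-net of at most $(3L)^M$ spread vectors. By (15), a solution of (14) yields a net point $v$ with $\|Xv\|_1\le2\lambda P$.

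Outside its $m$ largest components, $v$ has entries at most $m^{-1/2}\le\lambda$. Under uniform signs, the Berry–Esseen theorem applied to these entries gives

$$
\Pr\big(|(Xv)_\mu|\le x\big)\le K(x+\lambda)\sqrt{\ln L}\qquad(x>0).
$$

Hence $\mathbb Ee^{-|(Xv)_\mu|/\lambda}\le K\lambda\sqrt{\ln L}$. The rows are independent under uniform signs, so

$$
\Pr\big(\|Xv\|_1\le2\lambda P\big)\le\big(K\lambda\sqrt{\ln L}\big)^P=e^{-(1/2-o(1))P\ln L}.
$$

The union bound, including the density factor, costs

$$
\binom NM(3KL)^M=e^{(1/2-\delta+o(1))P\ln L}.
$$

The product of these two quantities tends to zero, which proves the theorem. ∎

## 7 Conclusion and discussion

We have obtained a counterpart of Cover's theorem for perceptrons that select their variables, valid for incoherent inputs as $N/P\to\infty$. On any such matrix, each selected variable fits asymptotically $\log_2(N/P)$ bits of random labels. Perfect classification with fewer than $(1-\delta)P/\log_2(N/P)$ variables is evidence against the null hypothesis, whereas chance alone achieves it with $(1+\delta)P/\log_2(N/P)$. With $(1+\delta)P\ln L/L$ variables it is achieved whatever the labels are.

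These results concern the leading order in the sparse limit. They do not give the capacity at a fixed ratio $\rho$, and the constants $C$ and $L_0$ in the proof are far too large for numerical use. The argument establishes that the weights exist, but it does not give a polynomial-time learning algorithm. It also remains to close the factor of two between Theorems 5 and 6, and to determine the capacity when the patterns are strongly correlated and (A) fails.

## Appendix A. Derivation of Eq. (6)

The function $\Phi$ satisfies $\partial_t\Phi=-\frac12\partial_x^2\Phi$, and its first four derivatives in $x$ are $\tilde O(1)$. By Taylor's formula, one step changes the expression inside the modulus in (6) by

$$
\tfrac12\partial_x^2\Phi\,\big(V_\mu^2-\mathbb EV_\mu^2\big)+\tfrac12\partial_x^2\Phi\,\big(\mathbb EV_\mu^2-\Delta\big)+\tilde O\big(|V_\mu|^3+\Delta|V_\mu|+\Delta^2\big),
$$

where the expectations are conditional on the past. We bound the three contributions using (4) and $\sum\Delta\le1$.

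The first terms form a martingale with total variance $\tilde O(\epsilon^2)$, because $\mathbb EV_\mu^4=\tilde O(\epsilon^2\Delta)$. By Doob's inequality, its maximal modulus has mean $\tilde O(\epsilon)$.

For the second terms, $|\mathbb EV_\mu^2-\Delta|\le\epsilon\Delta+\Delta^2b_\mu^2$. Their moduli sum to $\tilde O(\epsilon+b_\mu^2/P)$. Since $|b|^2\le2P$, the average over $\mu$ is $\tilde O(\epsilon)$.

The modulus of the remainder has conditional mean $\tilde O(\epsilon\Delta)$, so it contributes $\tilde O(\epsilon)$ in total. Adding the three bounds gives (6).

## Appendix B. Proof of Lemma 2

We use the following theorem of Batson et al. (2012). If $\sum_ia_ia_i^\top=I$ in $\mathbb R^P$, then there are weights $\tau_i\ge0$, at most $4P$ of them nonzero, with $I\preceq\sum_i\tau_ia_ia_i^\top\preceq9I$.

Apply it to $a_i=\sqrt{P/N}\,\Gamma^{-1/2}z_i$. This gives a matrix $B$ with $n\le4P$ columns, each a multiple of a column of $Z$, such that $\frac12I\preceq BB^\top\preceq18I$. The vector $v_0=B^\top(BB^\top)^{-1}e$ satisfies $Bv_0=e$ and $\|v_0\|_1\le\sqrt{8P}\,|e|$.

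Fix a closed orthant containing $v_0$, and consider in it the polytope

$$
\|v-v_0\|_\infty\le\kappa,\qquad\|B(v-v_0)\|_\infty\le\kappa .
$$

The norm $\|v\|_1$ is linear on this polytope. Let $v$ be a vertex that minimizes it, so that $\|v\|_1\le\|v_0\|_1$.

At least $n$ constraints are tight at $v$, and exactly $n-\|v\|_0$ of the orthant constraints are tight. Hence at least $\|v\|_0$ components of $v-v_0$ and $B(v-v_0)$, taken together, have modulus $\kappa$. It follows that

$$
\kappa^2\|v\|_0\le19\,|v-v_0|^2\le19\kappa\,\|v-v_0\|_1\le38\kappa\,\|v_0\|_1\le108\,\kappa\sqrt P\,|e| .
$$

Rewriting $Bv$ as a combination of columns of $Z$ proves the lemma. ∎
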